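\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Using Optimal Memory to Approximate the Quantiles of Data from Any Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponential histogram returns every quantile of every data stream with relative error at most $\epsilon$. We determine how many bits this guarantee costs when the $n$ inputs are i.i.d.\ from $F$. The answer is an explicit sum over bins, and it is tight up to absolute constants for every $F$, $\epsilon$, and $n$. It shows that exponential histograms are not optimal. On $\mathrm{Exp}(\lambda)$ or $\mathrm{Pareto}(\nu,\beta)$ data, every encoding of the histogram needs $\Omega(\epsilon^{-1}\log^{2}(\epsilon n))$ bits, whereas $\Theta(\epsilon^{-1}\log(\epsilon n))$ bits, a constant number per occupied bin, are necessary and sufficient. We also give one deterministic sketch that knows neither $F$ nor $n$. Apart from its list of occupied bins, it uses, for every $F$, at most a constant times the memory of the best sketch of accuracy $\epsilon/2$ designed for that $F$.
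\end{abstract}

\section{Introduction}\label{sec:intro}

Monitoring systems keep a quantile summary for each of a great many data streams, so the size of one summary matters. A standard choice is the exponential histogram, or DDSketch (\citet{MRL19}). Fix $0<\epsilon<1$ and put $\rho\coloneqq(1+\epsilon)/(1-\epsilon)$. For each $k\in\Z$, the histogram counts the positive inputs $X_1,\ldots,X_t$ that fall in \emph{bin} $k$, $(\rho^{k-1},\rho^k]$. The counts place each order statistic $X_{(r)}$ in a known interval $[a,\rho a]$, and then $\hat X_r\coloneqq(1+\epsilon)a$ satisfies
\begin{equation}\label{eq:rel}
|\hat X_r-X_{(r)}|\le\epsilon X_{(r)},\qquad 1\le r\le t.
\end{equation}

Guarantee (\ref{eq:rel}) holds for every input. Only the memory depends on how the data are distributed. \citet{L24} describes this dependence for i.i.d.\ exponential and Pareto data, through the number of bins spanned, the number occupied, and the gaps between them. His results raise two questions: 1.\ Is the exponential histogram the most economical way to guarantee (\ref{eq:rel})? 2.\ Which features of a general distribution determine the cost? We answer both.

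\subsection{Sketches and Their Memory}

An \emph{$\epsilon$-sketch} keeps a finite binary string $S_t$, starting from a fixed $S_0$. It computes $S_t$ as a measurable function of $S_{t-1}$ and $X_t$, and from $S_t$ alone it produces a list $\hat X_1,\ldots,\hat X_t$. It may consult a random string free of charge. Like the histogram, it must satisfy (\ref{eq:rel}) \emph{always}: for every input sequence, every $t$, and every value of the random string. For a distribution $F$ on $(0,\infty)$, let
\[
\OPT_n(F,\epsilon)\coloneqq\inf\,\E\max_{0\le t\le n}|S_t|,\qquad X_i\stackrel{\mathrm{iid}}{\sim}F,
\]
where $|S_t|$ is the length in bits. The infimum is over all $\epsilon$-sketches, including those designed for this $F$ and $n$.

For $X\sim F$, define the bin masses and the smallest masses of shifted bins,
\[
p_k\coloneqq\Pr(\rho^{k-1}<X\le\rho^k),\qquad m_k\coloneqq\inf_{\rho^{k-1}\le x\le\rho^k}\Pr(x<X\le\rho x),
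\]
so that $m_k\le\min(p_k,p_{k+1})$. With the conventions of Table \ref{tab:conv}, put
\begin{equation}\label{eq:PhiGamma}
\Phi_n\coloneqq\sum_{k\in\Z}\log\frac{1+n(p_k+p_{k+1})}{1+nm_k},\qquad
\Gamma_n\coloneqq\sum_{k\in\Z}np_k\log^+\frac1{np_k}.
\end{equation}
Roughly, $\Phi_n$ charges one bit per occupied bin and one bit each time the expected counts double or halve (Fact \ref{fact:Lambda}). The term $\Gamma_n$ pays for the positions of isolated observations.

A sketch that does not know $F$ also records the set $O_t=\{k_1<\cdots<k_K\}$ of occupied bins. The code of \citet{E75} writes an integer $x$ in $\mathcal O(\log(2+|x|))$ self-delimiting bits, and we use it for all stored integers. It writes $O_t$ in $\mathcal O(G(O_t))$ bits, where
\[
G(O_t)\coloneqq\log(2+|k_1|)+\sum_{i=2}^K\log\bigl(2(k_i-k_{i-1})\bigr).
\]
The sum lies between $\log(1+k_K-k_1)$ and $k_K-k_1$, and inserting a bin cannot decrease it. Hence $O\subseteq O'$ implies $G(O)\le2G(O')$.

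\begin{table}
\centering
\begin{tabular}{ll}
\textsc{Symbol}&\textsc{Meaning}\\\hline
$\log$, $\ln$, $\log^+$&base 2, base $e$, $\max(\log,0)$; also $0\log^+(1/0)=0$\\
$\lesssim$, $\gtrsim$, $\asymp$&comparisons up to absolute constant factors\\
$\kappa_n(p)$&$\sum_k\min(1,np_k)$, which is $\asymp\E|O_n|$\\
$H(\cdot)$&Shannon entropy in bits\\
$\|Z\|_r$&$(\E|Z|^r)^{1/r}$
\end{tabular}
\caption{Conventions.}\label{tab:conv}
\end{table}

\subsection{Our Contributions}

\begin{theorem}\label{thm:main}
For every distribution $F$ on $(0,\infty)$, every $0<\epsilon<1$, and every $n\ge1$,
\[
\OPT_n(F,\epsilon)\asymp\Phi_n+\Gamma_n.
\]
\end{theorem}

The sketch attaining this bound is tuned to $F$. Little is lost without tuning.

\begin{theorem}\label{thm:universal}
For each $\epsilon$ there is a deterministic $\epsilon$-sketch, depending on neither $F$ nor $n$, that stores $O_t$ and a string $S'_t$ with these properties:
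\begin{enumerate}
\item On every input, $|S'_t|\lesssim|O_t|\log(t+1)$ for $t\ge1$.
\item There is an absolute constant $C$ such that, for every $F$, $n\geq1$, and $z\ge0$, inputs $X_i\stackrel{\mathrm{iid}}{\sim}F$ give
\[
\Pr\Bigl(\max_{t\le n}|S'_t|>C\{\OPT_n(F,\epsilon/2)+z\}\Bigr)\le e^{-z}.
\]
\end{enumerate}
\end{theorem}

When $\ln X$ has a unimodal density, this sketch is optimal at accuracy $\epsilon$ itself, even counting the bits for $O_t$, apart from the cost of naming the modal bin (Proposition \ref{prop:unimodal}). On exponential and Pareto data it uses $\Theta(\epsilon^{-1}\log(\epsilon n))$ bits. That improves on every encoding of the histogram by a factor of order at least $\log(\epsilon n)$.

Earlier sketches with guarantee (\ref{eq:rel}), including those of \citet{MRL19}, \citet{HS20}, and \citet{EMCPM20}, keep an exact count for each bin. Variable-length counters (\emph{e.g.}, \citet{EBPD26}) cannot go below the entropy of these counts. The counters of \citet{M78} are shorter but sometimes fail. Most theory on quantile sketches concerns errors in \emph{rank}, either additive (\citet{GK01,KLL16,GSW24}) or relative (\citet{CKLTV21,GSWY25,DV26}). A rank guarantee neither implies nor follows from (\ref{eq:rel}). The closest upper bound in spirit is that of \citet{GSW24}, who remove the cost of the counters from the q-digest by a different, recursive method.

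The closest lower bound is that of \citet{W24}. Extending \citet{ABJ22}, he shows that deterministic approximation of $k$ counts takes $\Omega(k\log(n/k))$ bits on the worst input. We borrow from these papers the labeling of a state by the extreme counts that can reach it. We borrow from the coin problem of \citet{BGW20} the idea of adding information over dyadic time scales. To our knowledge, no earlier work gives a tight bound for guarantee (\ref{eq:rel}) on i.i.d.\ data, even for the exponential or Pareto distribution.

Section \ref{sec:accuracy} builds the sketch and shows that it never errs. Section \ref{sec:size} bounds its size, and section \ref{sec:lower} gives the matching lower bound. Section \ref{sec:examples} treats familiar distributions, and section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Accuracy}\label{sec:accuracy}

We divide each bin into two or three consecutive \emph{cells} in such a way that any two adjacent cells fit inside an interval $[a,\rho a]$. Let $Y_i\in\Z$ be the cell of $X_i$. It then suffices to place each $Y_{(r)}$ in a pair $\{k,k+1\}$, and this slack lets us avoid exact counting. \emph{Cut} $k$ is the boundary between cells $k$ and $k+1$. We write $B_k$ for the number of inputs in cell $k$, $\bar B_k\coloneqq\sum_{j\le k}B_j$, and $B_k(s,t]$ for the count in cell $k$ among inputs with indices in $(s,t]$.

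\subsection{Brackets}

Like \citet{GK01}, we keep certified bounds on ranks. A \emph{bracket} is a pair of integer sequences $(\ell_k,u_k)_{k\in\Z}$ with
\[
\ell_k\le\bar B_k\le u_k\qquad\text{and}\qquad c_k\coloneqq\ell_k-u_{k-1}\ge0.
\]
We call $c_k$ the \emph{credit} of cell $k$. Since $\bar B_{k-1}\le\ell_k\le u_k\le\bar B_{k+1}$,
\begin{equation}\label{eq:widths}
c_k\le B_k\qquad\text{and}\qquad u_k-\ell_k\le B_k+B_{k+1}.
\end{equation}

\begin{fact}\label{fact:query}
If $k$ is the least index with $u_k\ge r$, then $Y_{(r)}\in\{k,k+1\}$.
\end{fact}
\begin{proof}
We have $\bar B_{k-1}\le u_{k-1}<r\le u_k\le\bar B_{k+1}$.
\end{proof}

Credit can be spent on rounding. The \emph{allowance} $\tau_k$ is the largest of $0,1,2,4,8,\ldots$ that is at most $\min(c_k,c_{k+1})/16$. Cut $k$ is \emph{hard} if $\tau_k=0$ and \emph{soft} otherwise. Put $\tau_k^*\coloneqq\max(1,\tau_k)$, and round $\ell_k$ down and $u_k$ up to multiples of $\tau^*_k$. This gives a bracket $(\tilde\ell,\tilde u)$ with credits
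\begin{equation}\label{eq:round}
\tilde c_k\ge c_k-\tau_{k-1}-\tau_k\ge\tfrac78c_k.
\end{equation}
A \emph{checkpoint} is the rounded bracket together with the allowances.

\subsection{Plans}

A checkpoint determines a \emph{plan}, which says what to count later and how precisely. The hard cuts divide the cells into finite \emph{blocks}. For each value of the allowance, number the soft cuts having that value $1,2,\ldots$ from left to right. Let $2^{h_v}$ be the largest power of two dividing the number of soft cut $v$, and give $v$ the \emph{tolerance}
\[
\Delta_v\coloneqq\tau_v2^{-h_v}/4.
\]
Now split each block recursively, as in a Cartesian tree (\citet{V80}). An interval of two or more cells is split at its interior cut $v$ of least allowance, with ties going to the largest $h_v$. This cut is unique, because the tied cuts carry consecutive numbers. The \emph{weight} of a set $I$ of cells is $\omega(I)\coloneqq\sum_{k\in I}\tilde c_k$. Let $I_v$ be the lighter of the two parts made by $v$, or the left part if their weights agree.

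\begin{lemma}\label{lem:plan}
Consider any collection of inputs. Suppose that we know its count in each block and, for each soft cut $v$, an interval of length at most $\Delta_v$ containing its count in $I_v$. Then, for each $k$, we can find an interval of length at most $\tau_k$ containing its count to the left of cut $k$.
\end{lemma}
\begin{proof}
The block counts settle the hard cuts. A soft cut $v$ is one end of $I_v$, and the other end is a hard cut or an ancestor of $v$. By induction, the count to the left of $v$ is a known number plus a signed sum of counts in sets $I_{v'}$, where the $v'$ are distinct and each is $v$ or an ancestor of $v$. These cuts have $\tau_{v'}\le\tau_v$ and distinct pairs $(\tau_{v'},h_{v'})$. Their tolerances therefore total at most $\frac14\cdot2\tau_v\cdot2$.
\end{proof}

\subsection{Counters}\label{subsec:counters}

Let $T$ be a power of two. The plan made at time $T$ is rehearsed on inputs $(T,2T]$ and is then used to count inputs $(2T,4T]$. Blocks are counted exactly. Each soft cut $v$ gets the counter below; we drop its subscript.

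\emph{Rehearsal.} Let $L$ be the largest power of two that is at most $\max(1,\log\Delta)$. Since $\Delta\le T$, we can divide $(T,2T]$ into $L$ equal windows. Among the counters with this value of $L$, the $i$th uses window $i\bmod L$. It finds the exact number $Z$ of inputs in that window that fall in $I$. When the window ends, it forms $\hat M\coloneqq2LZ$ and keeps only an integer $g$ nearest to $4\hat M/\Delta$. The staggered windows ensure that few exact counts are running at once.

\emph{Counting.} For $0\le s\le2T$, put
\[
a(s)\coloneqq\left\lfloor\frac{s(g-2)\Delta}{8T}\right\rfloor,\qquad b(s)\coloneqq\left\lfloor\frac{s\Delta}{2T}\right\rfloor.
\]
Let $x_s$ indicate that input $2T+s$ falls in $I$. The counter keeps an integer $d$, initially zero, and step $s$ has two parts:
\begin{enumerate}
\item Add $x_s-\{a(s)-a(s-1)\}$ to $d$.
\item If $b(s)>b(s-1)$ and $d>0$, subtract one from $d$.
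\end{enumerate}
Let $d_s$ be the result. Part 2 has acted at most $b(s)\le\Delta$ times, so on every input
\begin{equation}\label{eq:counter}
d_s+a(s)\le x_1+\cdots+x_s\le d_s+a(s)+b(s).
\end{equation}
The counter is a queue with two service rates. If the arrival rate lies between them, $d_s$ stays near zero. If it does not, $d_s$ takes more bits, but (\ref{eq:counter}) still holds.

\subsection{The Sketch}

The \emph{bracket sketch} makes checkpoints at times $1,2,4,\ldots$. The bracket at time 1 is exact, and by convention the checkpoint at time $1/2$ has only hard cuts. For $T<t\le2T$, the plan from time $T/2$ is counting inputs $(T,t]$. Lemma \ref{lem:plan} and (\ref{eq:counter}) give integer bounds on their count to the left of each cut. Adding these bounds to the rounded bracket from time $T$ defines the \emph{current bracket}, with credits $c_k(t)$. At $t=2T$, we round it to make the next checkpoint.

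For $T\le t<2T$, the sketch thus stores $t$, the checkpoints from times $T/2$ and $T$, the values $g$ and $d$ and the block counts of the older plan, and the values $g$ or $Z$ of the newer plan. It omits blocks with no occupied cell. Plans are recomputed from checkpoints as needed.

\begin{proposition}\label{prop:correct}
On every input and for every $t\ge1$, we have $c_k(t)\ge\frac12B_k(t/2,t]$ for all $k$. In particular, the current bracket is a bracket.
\end{proposition}
\begin{proof}
We show by induction that, for $T=1,2,4,\ldots$,
\begin{equation}\label{eq:induct}
c_k(T)\ge\tfrac12c_k(T/2)+B_k(T/2,T],
\end{equation}
where $c_k(1/2)\coloneqq0$. This is clear for $T=1$. If it holds up to $T$ and $T<t\le2T$, then (\ref{eq:round}) and Lemma \ref{lem:plan} give
\[
c_k(t)\ge\tfrac78c_k(T)+B_k(T,t]-\tfrac2{16}c_k(T/2)\ge\tfrac12c_k(T)+B_k(T,t].
\]
Taking $t=2T$ completes the induction. By (\ref{eq:induct}), the right side is at least $\frac12B_k(T/2,t]\ge\frac12B_k(t/2,t]$.
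\end{proof}

\section{Size}\label{sec:size}

Now let the $Y_i$ be i.i.d., with $q_k\coloneqq\Pr(Y_1=k)$, and define
\[
\Lambda_n(q)\coloneqq\sum_{k\in\Z}\log\frac{1+n(q_k+q_{k+1})}{1+n\min(q_k,q_{k+1})}.
\]
This is finite and nondecreasing in $n$. For the bin masses, $\Lambda_n(p)\le\Phi_n$.

\begin{fact}\label{fact:Lambda}
With $\alpha_k\coloneqq\log(1+nq_k)$, we have
\[
\Lambda_n(q)\asymp\kappa_n(q)+\sum_k|\alpha_{k+1}-\alpha_k|\gtrsim\log(n+1).
\]
\end{fact}
\begin{proof}
Put $y\coloneqq n(q_k+q_{k+1})$. Term $k$ of $\Lambda_n$ is at least $|\alpha_{k+1}-\alpha_k|$ and at least $\log\frac{1+y}{1+y/2}\ge\frac13\min(1,y)$. It is at most $|\alpha_{k+1}-\alpha_k|+2\min(1,y)$. This proves the first relation. If $q^*\coloneqq\max_kq_k$, then $\kappa_n(q)\ge n/(1+nq^*)$, so that $1+n\le(1+\kappa_n(q))(1+nq^*)$. Finally, $\sum_k|\alpha_{k+1}-\alpha_k|\ge\log(1+nq^*)$.
\end{proof}

\begin{theorem}\label{thm:size}
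Let $K_t$ be the number of occupied cells at time $t$. Given the set of these cells, the state of the bracket sketch can be written as a string $S'_t$ such that $|S'_t|\lesssim K_t\log(t+1)$ on every input and, for every $q$ and $n\geq1$,
\[
\E\exp\Bigl(\frac1C\max_{t\le n}\{|S'_t|+K_t\}\Bigr)\le\exp(C\Lambda_n(q)).
\]
Here $C$ is an absolute constant, and the encoding depends on neither $q$ nor $n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

\begin{remark}
Brackets on the same cells merge by addition, with no loss of accuracy. Suppose that several streams of fixed lengths hold $n$ i.i.d.\ inputs in all. By Proposition \ref{prop:correct} and Lemma \ref{lem:checkpoint}, the sum of their current brackets, once rounded, takes $\mathcal O(\Lambda_n(q))$ expected bits beyond its list of occupied cells.
\end{remark}

\subsection{The Unknown-Distribution Setting}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
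Use the cells $(\rho^{(k-1)/2},\rho^{k/2}]$. Fact \ref{fact:query} and Proposition \ref{prop:correct} give (\ref{eq:rel}). Two bits per occupied bin identify the occupied cells. The cells are the bins for the accuracy $\epsilon'$ defined by $(1+\epsilon')/(1-\epsilon')=\sqrt\rho$, and $\epsilon'\ge\epsilon/2$. Theorem \ref{thm:lower} below therefore gives
\[
\Lambda_n(q)\lesssim\OPT_n(F,\epsilon')\le\OPT_n(F,\epsilon/2).
\]
Theorem \ref{thm:size} and Markov's inequality finish the proof.
\end{proof}

\subsection{The Known-Distribution Setting}

Choosing the cells to suit $F$ removes the loss in $\epsilon$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Give input $X_i$ the mark
\[
\xi_i\coloneqq F(X_i-)+\zeta_i\{F(X_i)-F(X_i-)\},
\]
where the $\zeta_i$ are independent $\mathrm{Uniform}(0,1)$ variables. The marks are uniform, and for continuous $F$ they need no randomness. Divide bin $k$ into three cells. The first takes its inputs with marks below $F(\rho^{k-1})+m_{k-1}/3$, the last takes those with marks above $F(\rho^k)-m_k/3$, and the middle takes the rest. A larger input never goes to an earlier cell.

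Let $x$ lie in the last cell of bin $k$ and $x'$ in the first cell of bin $k+1$. If $x'>\rho x$, then
\[
m_k\le F(\rho x)-F(x)\le F(x'-)-F(x)<2m_k/3,
\]
which is impossible. So any two adjacent cells fit in an interval $[a,\rho a]$, and the bracket sketch on these cells is an $\epsilon$-sketch.

There are three pairs of adjacent cells from the middle of bin $k$ to the middle of bin $k+1$. Each pair has total mass at most $p_k+p_{k+1}$, and each of its cells has mass at least $m_k/3$. Since $\log\frac{1+nm_k}{1+nm_k/3}\le2\min(1,np_k)$, Fact \ref{fact:Lambda} gives
\[
\Lambda_n(q)\le3\Phi_n+6\kappa_n(p)\lesssim\Phi_n.
\]
By Theorem \ref{thm:size}, it remains to store $O_t$, as three more bits per occupied bin identify the occupied cells.

Consider the random finite set that contains each $k$ independently with probability $\min(\frac12,tp_k+2^{-|k|})$. A Shannon code for its law can write any finite set. On i.i.d.\ data and for $t\le n$, it writes $O_t$ in
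\[
\mathcal O(\kappa_n(p)+|O_n|)+\sum_{k\in O_t}\log^+\frac1{tp_k}
\]
bits. Term $k$ is largest when bin $k$ is first occupied, so its expected maximum is at most
\[
\sum_{t=1}^np_k\log^+\frac1{tp_k}\le\int_0^{np_k}\log^+\frac1x\,dx\le np_k\log^+\frac1{np_k}+2\min(1,np_k).
\]
Summing over $k$ gives $\OPT_n(F,\epsilon)\lesssim\Phi_n+\Gamma_n$.
\end{proof}

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $F$, $\epsilon$, and $n\geq1$, we have $\OPT_n(F,\epsilon)\gtrsim\Phi_n+\Gamma_n$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}, which builds on Lemma \ref{lem:decode} below.
\end{proof}

Counting the possible answers cannot prove this. Fix $\epsilon$ and let $\ln X$ be uniform across about $n^{1/3}$ bins. With overwhelming probability, the quantiles of $F$ already satisfy (\ref{eq:rel}). An encoder that sees all the data can say so in one bit, and yet $\Phi_n\asymp n^{1/3}$. The cost comes from having to certify this in one pass. The following lemma shows that a sketch that never errs must remember its recent inputs.

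\begin{lemma}\label{lem:decode}
Take a deterministic $\epsilon$-sketch, a point $x>0$, and an integer $1\le b\le n/2$. For each $n/2<t\le n$ there is a guess, depending only on $S_{t-b}$ and $S_t$, of the number of $X_{t-b+1},\ldots,X_t$ that are at most $x$. Averaged over $t$, the probability that the guess is wrong is at most $2b\Pr(x<X\le\rho x)$.
\end{lemma}
\begin{proof}
Let $N_t(x)$ count the first $t$ inputs that are at most $x$. Let $N^*_t$ be the largest value of this count among all length-$t$ sequences that lead to state $S_t$, and put $e_t\coloneqq N^*_t-N_t(x)\ge0$. Appending $X_{t+1}$ to a maximizing sequence shows that $e_{t+1}\ge e_t$.

Two sequences that lead to $S_n$ receive the same estimates, so by (\ref{eq:rel}) their order statistics agree within a factor $\rho$. Hence $N^*_n\le N_n(\rho x)$, and $\E e_n\le n\Pr(x<X\le\rho x)$.

Guess $N^*_t-N^*_{t-b}$. This is wrong only if $e_t-e_{t-b}\ge1$. Now $\sum_{t=b}^n(e_t-e_{t-b})\le be_n$, and we average over at least $n/2$ values of $t$.
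\end{proof}

Suppose that an interval has mass at least $1/b$, and that $\Pr(x<X\le\rho x)$ is much less than $1/b$ at both of its ends. The lemma recovers the count in this interval among the last $b$ inputs. That count carries a constant amount of information about the older half of those inputs. These amounts add over disjoint intervals and over $b=2,4,8,\ldots$, and their total has order $\Phi_n$.

\section{Heavy- and Light-Tailed Data}\label{sec:examples}

\begin{proposition}\label{prop:unimodal}
Suppose that $\ln X$ has a unimodal density, and let $k_0$ maximize $p_k$. Then
\[
\OPT_n(F,\epsilon)\asymp\kappa_n(p)+\Gamma_n+\log(n+1).
\]
The expected peak memory of the sketch in Theorem \ref{thm:universal}, including $O_t$, is $\lesssim\OPT_n(F,\epsilon)+\log(2+|k_0|)$.
\end{proposition}

\begin{corollary}\label{cor:tails}
Suppose that $\ln X$ has a unimodal density $f$ with mode $z_0$. Suppose also that, for some $A,a>0$, we have $f(z)\le Ae^{-a|z-z_0|}$ everywhere and $f(z)\ge A^{-1}e^{-a|z-z_0|}$ on one side of $z_0$. For $\epsilon\le1/2$ and $\epsilon n$ large enough,
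\[
\OPT_n(F,\epsilon)=\Theta(\epsilon^{-1}\log(\epsilon n)),
\]
and the sketch in Theorem \ref{thm:universal} attains this order. The bin counts of the exponential histogram have entropy $\Omega(\epsilon^{-1}\log^2(\epsilon n))$. The constants depend only on $F$.
\end{corollary}
\begin{proof}
Appendix \ref{app:examples} proves both statements.
\end{proof}

\subsection{The Exponential Setting}

If $X\sim\mathrm{Exp}(\lambda)$, then $\ln(\lambda X)$ has density $\exp(z-e^z)$. This is at most $e^{-|z|}$ everywhere and at least $e^{z-1}$ for $z\le0$, so Corollary \ref{cor:tails} applies. It also applies to gamma, Weibull, and $\mathrm{Uniform}(0,1)$ data. In each case, most of the memory goes to the bins near zero.

\subsection{The Pareto Setting}

If $X\sim\mathrm{Pareto}(\nu,\beta)$, then $\ln(X/\nu)$ has density $\beta e^{-\beta z}$ on $z>0$, and Corollary \ref{cor:tails} applies with $a=\beta$. It also covers the absolute value of a standard Cauchy variable, whose logarithm has density $1/(\pi\cosh z)$.

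\section{Conclusions}\label{sec:conclusions}

\begin{table}
\centering
\begin{tabular}{l|cc}
\textsc{Data}&\textsc{Histogram}&\textsc{Optimum}\\\hline
Exponential or Pareto&$\Omega(\epsilon^{-1}\log^2(\epsilon n))$&$\Theta(\epsilon^{-1}\log(\epsilon n))$\\
$\ln X$ uniform across $K$ bins&$\Theta(K\log n)$&$\Theta(K+\log n)$\\
Uniform on $\{\rho^2,\rho^4,\ldots,\rho^{2K}\}$&$\Theta(K\log n)$&$\Theta(K\log n)$
\end{tabular}
\caption{Memory in bits, for large $n$. The last two rows take $4\le K\le\sqrt n$ and use Theorem \ref{thm:main} and (\ref{eq:histentropy}).}\label{tab:summary}
\end{table}

Three features of a distribution determine the cost of guarantee (\ref{eq:rel}): 1.\ the number of bins it occupies, 2.\ the rise and fall of its log bin masses, and 3.\ the uncertainty in where its outliers land. Exact counts are needed when the mass sits in separated clumps, and there the exponential histogram is optimal. On exponential and Pareto data, exact counts waste a logarithmic factor (Table \ref{tab:summary}).

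Our results concern the memory retained between inputs. We have not optimized constants or running time. Given the cell of the new input, a direct implementation of the bracket sketch updates in time polynomial in the length of its state, whereas a histogram needs one increment. Whether optimal memory is compatible with constant update time remains open. Our lower bound uses the fact that the sketch never fails, and it does not cover sketches that may fail with small probability.

\appendix

\section{Proofs for Section \ref{sec:size}}\label{app:size}

We use two standard tools. First, for independent $Y_i$, the indicators $\ind{Y_i=k}$ are negatively associated (\citet{JP83,DR98}). Thus, if nonnegative functions $f_j$ depend on disjoint sets of these indicators and are all nondecreasing or all nonincreasing, then
\begin{equation}\label{eq:NA}
\E\prod_jf_j\le\prod_j\E f_j.
\end{equation}
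Second, if $N_k$ are the counts of $T'$ i.i.d.\ inputs in disjoint sets of masses $q_k$, and $0\le a_k\le1$, then
\begin{equation}\label{eq:mgf}
\E e^{\sum_ka_kN_k}=\Bigl(1+\sum_kq_k(e^{a_k}-1)\Bigr)^{T'}\le\exp\Bigl(T'\sum_kq_k(a_k+a_k^2)\Bigr).
\end{equation}

Fix $q$ and $n$, write $q(I)\coloneqq\sum_{k\in I}q_k$, and continue the i.i.d.\ sequence beyond time $n$. Call a random variable $W\ge0$ \emph{tame} if $\E e^{W/C}\le e^{C\Lambda_n(q)}$ for an absolute constant $C\ge1$. By H\"older's and Jensen's inequalities, anything bounded by a constant times the sum of boundedly many tame variables is tame. By Fact \ref{fact:Lambda}, $\kappa_n(q)$ and $\log(n+1)$ are tame.

\begin{lemma}\label{lem:tame}
The occupancy $K_n$ is tame. Let $T\le n$, and let $N_k$ be the cell counts of a fixed set of $T'$ inputs. Then
\[
V\coloneqq\sum_k\frac{N_k}{1+Tq_k}\ \text{ is tame if }T'\le T,\qquad
U\coloneqq\sum_k\frac{Tq_k}{1+N_k}\ \text{ is tame if }T'\ge T/2.
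\]
\end{lemma}
\begin{proof}
We have $\E e^{K_n}\le e^{2\kappa_n(q)}$ by (\ref{eq:NA}) and $\E e^V\le e^{2\kappa_n(q)}$ by (\ref{eq:mgf}). For $U$, put $y\coloneqq Tq_k$. Since $\E N_k\ge y/2$, Chernoff's bound gives $\Pr(N_k\le y/4)\le e^{-y/16}$. Hence
\[
\E\exp\frac{y}{16(1+N_k)}\le\min(e^{y/16},\,e^{1/4}+1)\le e^{\min(1,y)},
\]
and (\ref{eq:NA}) gives $\E e^{U/16}\le e^{\kappa_n(q)}$.
\end{proof}

Lemma \ref{lem:checkpoint} bounds the cost of a checkpoint.

\begin{lemma}\label{lem:checkpoint}
Take a bracket for $T$ inputs, $1\le T\le n$, and put
\[
R_k\coloneqq\log\frac{1+B_k+B_{k+1}}{\tau^*_k}\ge0,\qquad R\coloneqq\sum_kR_k.
\]
Given the occupied cells, its checkpoint takes $\lesssim K_T+R$ bits. If $c_k\ge N_k/2$ for all $k$, where the $N_k$ count a fixed set of at least $T/2$ of the inputs, then $R$ is tame.
\end{lemma}
\begin{proof}
If cells $k$ and $k+1$ are empty, then $\tau_k=R_k=0$ and, by (\ref{eq:widths}), $\tilde u_{k-1}=\tilde\ell_k=\tilde u_k$. At most $2K_T$ cuts remain. For each, from left to right, write whether it is soft and the three integers
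\[
\log\tau_k^*-\log\tau^*_{k-1},\qquad\frac{\tilde\ell_k-\tilde u_{k-1}}{\min(\tau^*_{k-1},\tau^*_k)},\qquad\frac{\tilde u_k-\tilde\ell_k}{\tau_k^*}.
\]
These determine the checkpoint. By (\ref{eq:widths}) and $\tau^*_{k-1},\tau_k^*\le1+B_k$, they take $\lesssim1+R_{k-1}+R_k$ bits.

For the second claim, $\tau^*_k\ge(1+\min(c_k,c_{k+1}))/32$, so that
\begin{align*}
R_k\le6&+\log\frac{1+B_k+B_{k+1}}{1+T(q_k+q_{k+1})}+\log\frac{1+T(q_k+q_{k+1})}{1+T\min(q_k,q_{k+1})}\\
&+\log\frac{1+T\min(q_k,q_{k+1})}{1+\min(N_k,N_{k+1})}.
\end{align*}
Sum over the same cuts and use $\log(1+x)\le2x$. This gives $R\le12K_T+4V+\Lambda_T(q)+4U$, with $V$ formed from the $B_k$ and $U$ from the $N_k$. Lemma \ref{lem:tame} applies.
\end{proof}

Now fix the plan made at a time $T\le n$. For each soft cut $v$, put
\[
M_v\coloneqq2Tq(I_v),\qquad\sigma_v\coloneqq1+16M_v/\Delta_v.
\]
Lemma \ref{lem:plancost} is the reason for counting the lighter side of each split.

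\begin{lemma}\label{lem:plancost}
The following sums, over soft cuts $v$ and blocks $J$, are tame:
\[
\sum_v\log|I_v|,\qquad\sum_v\log^+\frac1{\Delta_v},\qquad\sum_v\log\sigma_v,\qquad\sum_J\log(1+2Tq(J)).
\]
\end{lemma}
\begin{proof}
In a block $J$ with two or more cells, every $\tilde c_k$ is a positive integer. If $v$ makes parts of weights $\omega'$ and $\omega''$, then $\omega(I_v)\le2\omega'\omega''/(\omega'+\omega'')$. The product of these bounds over the $|J|-1$ cuts inside $J$ telescopes, so that
\[
\log(1+\omega(J))+\sum_{v\text{ inside }J}\log\omega(I_v)\le|J|+\sum_{k\in J}\log\tilde c_k.
\]
This also holds when $J$ is a single occupied cell, with $B_k$ in place of $\tilde c_k$. The last cut of a block is hard, so $\sum_{v\text{ inside }J}\log\tau_v=\sum_{k\in J}\log\tau^*_k$. Also $\sum_vh_v\le K_T$, because the exponent of 2 in $j!$ is at most $j$. Using $\tilde c_k\le B_k$, we obtain
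\begin{equation}\label{eq:telescope}
\sum_J\log(1+\omega(J))+\sum_v\log\frac{\omega(I_v)}{\Delta_v}\le4K_T+R.
\end{equation}
The right side is tame by Proposition \ref{prop:correct} and Lemma \ref{lem:checkpoint}.

Each cell of $I_v$ touches a cut with allowance at least $\tau_v$, so $\omega(I_v)\ge\tau_v|I_v|$. Thus $\omega(I_v)/\Delta_v\ge\max(|I_v|,1/\Delta_v)$, and (\ref{eq:telescope}) handles the first two sums.

For the others, $U'\coloneqq\sum_kTq_k/(1+\tilde c_k)$ is tame by (\ref{eq:round}), Proposition \ref{prop:correct}, and Lemma \ref{lem:tame}. The sets $I_v$ containing a given cell are nested, and their weights at least double at each step outward. Hence
\[
\sum_v\frac{M_v}{\omega(I_v)}=\sum_k2Tq_k\sum_{v:\,k\in I_v}\frac1{\omega(I_v)}\le8U',\qquad\sum_J\frac{2Tq(J)}{1+\omega(J)}\le2U'.
\]
Combine these with (\ref{eq:telescope}), using
\begin{align*}
\log\sigma_v&\le\log\frac{\omega(I_v)}{\Delta_v}+\frac{32M_v}{\omega(I_v)},\\
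\log(1+2Tq(J))&\le\log(1+\omega(J))+\frac{4Tq(J)}{1+\omega(J)}.\qedhere
\end{align*}
\end{proof}

Next consider one counter at a fixed step $0\le s\le2T$, and drop the subscript $v$. With $\mu\coloneqq q(I)$, define
\[
P^\pm\coloneqq\Bigl(\pm(\hat M-M)-\frac\Delta8\Bigr)^+,\qquad
Q^\pm\coloneqq\max_{0\le s'\le s}\sum_{i=s'+1}^s\Bigl(\pm(x_i-\mu)-\frac\Delta{8T}\Bigr).
\]
Lemma \ref{lem:queue} adapts the queueing arguments of \citet{L52} and \citet{K64}.

\begin{lemma}\label{lem:queue}
We have $|d_s|\le2+P^++P^-+Q^++Q^-$. Conditionally on $Y_1,\ldots,Y_T$, each $W\in\{P^+,P^-,Q^+,Q^-\}$ satisfies $\|1+W\|_r\le65r^2\sigma^2$ for all integers $r\ge1$.
\end{lemma}
\begin{proof}
Since $|g\Delta/4-\hat M|\le\Delta/8$,
\[
\frac{(g+2)\Delta}4\ge M+\frac\Delta4-P^-,\qquad\frac{(g-2)\Delta}4\le M-\frac\Delta4+P^+.
\]
If $d_s>0$, let $s'<s$ be the last step with $d_{s'}\le0$. After $s'$, part 2 of the update acted whenever $b$ increased, and $b$ increases by at most one per step. So
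\[
d_s\le\sum_{i=s'+1}^sx_i-(s-s')\frac{(g+2)\Delta}{8T}+2\le Q^++P^-+2.
\]
If $d_s<0$, let $s'<s$ be the last step with $d_{s'}\ge0$. Part 2 never acted after $s'$, since it leaves $d\ge0$. In the same way, $-d_s\le Q^-+P^++1$.

Put $\theta\coloneqq1/\sigma\le1$. Since $\mu\theta\le\Delta/(32T)$,
\[
\E e^{\pm\theta(x_i-\mu)}\le e^{\mu\theta^2}\le e^{\theta\Delta/(32T)}.
\]
Read backward from $s$, the exponential of $\theta$ times the sum in $Q^\pm$ is therefore a supermartingale. The maximal inequality gives $\Pr(Q^\pm>z)\le e^{-z/\sigma}$, so $\|Q^\pm\|_r\le r\sigma$.

The rehearsal window has $T/L$ inputs. Chernoff's bound with the same $\theta$ gives, for $z\ge0$,
\[
\Pr(P^\pm>z)\le\exp\Bigl(\frac{\theta\Delta}{32L}-\frac{\theta(z+\Delta/8)}{2L}\Bigr)=\exp\Bigl(-\frac z{2L\sigma}-\frac\Delta{32L\sigma}\Bigr).
\]
Hence $\|P^\pm\|_r\le2rL\sigma\exp(-\Delta/(32rL\sigma))$. If $L=1$, this is at most $2r\sigma$. Otherwise $\Delta\ge2^L\ge L^2$, as $L$ is a power of two, and $e^{-y}\le1/y$ bounds it by $64r^2\sigma^2$.
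\end{proof}

The sets $I_v$ overlap, so the counters are dependent. Lemma \ref{lem:joint} deals with this.

\begin{lemma}\label{lem:joint}
Let $(W_v)$ be any of the four families $(P^+_v)$, $(P^-_v)$, $(Q^+_v)$, $(Q^-_v)$. Then $\sum_v\ln(1+W_v)$ is tame.
\end{lemma}
\begin{proof}
Condition on $Y_1,\ldots,Y_T$, which fixes the plan. Each $W_v$ is a monotone function of the indicators $\ind{Y_i=k}$ with $i>T$ and $k\in I_v$, in the same direction for all $v$. The sets $I_v$ are distinct and are nested or disjoint, so those with $|I_v|=j$ are disjoint. Apply H\"older's inequality across $j$, with exponents $j(j+1)$, and then apply (\ref{eq:NA}) within each $j$. Lemma \ref{lem:queue} gives
\[
\E\Bigl[\prod_v(1+W_v)\Bigm|Y_1,\ldots,Y_T\Bigr]\le\prod_v65|I_v|^2(|I_v|+1)^2\sigma_v^2\eqqcolon e^{W'}.
\]
There are at most $K_T$ soft cuts, so $W'$ is tame by Lemma \ref{lem:plancost}. For $C\ge1$, the conditional Jensen inequality gives $\E\prod_v(1+W_v)^{1/C}\le\E e^{W'/C}$.
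\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $S'_0$ be empty, and fix $1\le t\le n$. Write $t$, two bits per occupied cell saying whether it was occupied at each checkpoint, the checkpoints as in Lemma \ref{lem:checkpoint}, and then the remaining integers from left to right. There are $\lesssim K_t$ integers. Since $1/(4K_t)\le\Delta_v\le t$, each is at most polynomial in $t$ on every input. This gives the worst-case bound.

Now take i.i.d.\ inputs. The lengths of $t$, of the marking bits, and of the checkpoints are tame. We bound the remaining items for either stored plan, made at time $T$, say. Note that $\hat M_v\le\Delta_v\sigma_v+P_v^+$.
\begin{enumerate}
\item The value $g_v$ takes $\lesssim1+\log\sigma_v+\log^+(1/\Delta_v)+\log(1+P^+_v)$ bits. The total is tame by Lemmas \ref{lem:plancost} and \ref{lem:joint}.
\item The values $d$ have tame total length by Lemmas \ref{lem:queue} and \ref{lem:joint}.
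\item A running rehearsal count is at most $\hat M_v$, and $\log^+\Delta_v\le2L_v$. It therefore takes $\lesssim L_v+\log\sigma_v+\log(1+P_v^+)$ bits. If $n_L$ counters share the value $L$, at most $1+n_L/L$ of them are running. The values $L$ are powers of two not exceeding $\log(n+1)$. So the $L_v$ of the running counters total at most $2\log(n+1)+K_T$, and the total length is tame.
\item Block counts are kept only when $t\ge2T$, so that $2T\le n$. With $N_k\coloneqq B_k(2T,t]$,
\[
\log\Bigl(1+\sum_{k\in J}N_k\Bigr)\le\log(1+2Tq(J))+2\sum_{k\in J}\frac{N_k}{1+2Tq_k}.
\]
At most $K_t$ blocks are stored, so their total length is tame by Lemmas \ref{lem:tame} and \ref{lem:plancost}.
\end{enumerate}
Thus $|S'_t|+K_t$ is tame, with a constant that does not depend on $t$. Bounding the maximum of the exponentials by their sum costs a factor $n+1$, which Fact \ref{fact:Lambda} absorbs.
\end{proof}

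\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

Put $\delta\coloneqq2^{-14}$. A \emph{scale} is a power of two $b$ with $2\le b\le n/2$. Call an interval $(x,x']\subset(0,\infty)$ \emph{$b$-visible} if its mass lies in $[1/b,1/2]$ and
\[
b\Pr(y<X\le\rho y)\le2\delta\qquad\text{for }y=x\text{ and }y=x'.
\]
Let $D_b$ be the largest number of disjoint $b$-visible intervals.

\begin{lemma}\label{lem:visible}
There are absolute constants $c,C>0$ with $\sum_bD_b\ge c\Phi_n-C\log(n+1)$, where the sum is over scales.
\end{lemma}
\begin{proof}
Choose $x_k\in[\rho^{k-1},\rho^k]$ with $\Pr(x_k<X\le\rho x_k)\le m_k+\delta/n$. Put $s_k\coloneqq p_k+p_{k+1}$ and
\[
\phi_b\coloneqq\sum_{k:\,bm_k\le\delta}\min(1,bs_k).
\]
Since $m_k\le p_k\to0$ as $|k|\to\infty$, the indices in this sum form a doubly infinite increasing sequence $(k_i)$. The interval $J_i\coloneqq(x_{k_{i-1}},x_{k_{i+2}}]$ contains bins $k_i$ and $k_i+1$, and $J_{i+3}$ begins where $J_i$ ends. So some residue class of $i$ modulo 3 contains a finite run of abutting intervals with $\sum_i\min(1,b\Pr(X\in J_i))\ge\phi_b/4$.

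Merge these intervals from left to right, closing a group as soon as its mass reaches $1/b$. A closed group accounts for at most 2 in the sum, and the leftover for at most 1. At most one group has mass above $1/2$, and the other closed groups are $b$-visible. Hence $D_b\ge\phi_b/8-2$.

It remains to sum $\phi_b$. Index $k$ appears at every scale $b\le y_k\coloneqq\min(n/2,\delta/m_k)$, and $y_k\ge\delta n/(1+nm_k)$. Since $\min(1,bs)\ge\int_b^{2b}s(1+xs)^{-1}dx$,
\[
\sum_{j\in\Z:\,2^j\le y_k}\min(1,2^js_k)\ge\ln(1+y_ks_k)\ge\delta\ln\frac{1+ns_k}{1+nm_k}.
\]
The terms with $j\le0$ total at most $2s_k$. Therefore $\sum_b\phi_b\ge(\delta\ln2)\Phi_n-4$.
\end{proof}

Below, $\mathrm I$ denotes mutual information in nats, and $X_{(s,t]}\coloneqq(X_{s+1},\ldots,X_t)$.

\begin{lemma}\label{lem:info}
For a deterministic $\epsilon$-sketch and a scale $b$, the average over $n/2<t\le n$ of
\[
\mathrm I_{t,b}\coloneqq\mathrm I\bigl(S_t;\,X_{(t-b,\,t-b/2]}\bigm|X_{(0,\,t-b]}\bigr)
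\]
is at least $D_b/512$.
\end{lemma}
\begin{proof}
Take $D_b$ disjoint $b$-visible intervals $J$, with masses $\mu_J$. Let $N_J$ and $A_J$ be the counts in $J$ among $X_{(t-b,t]}$ and $X_{(t-b,t-b/2]}$, respectively. Applying Lemma \ref{lem:decode} at both ends of $J$ gives a guess $\hat N_J$ that is a function of $(S_t,X_{(0,t-b]})$. The average over $t$ of $\eta_{J,t}\coloneqq\Pr(\hat N_J\ne N_J)$ is at most $8\delta$. Define
\[
f\coloneqq\frac1{16}\sum_J\ind{\hat N_J>b\mu_J}\frac{A_J-\E A_J}{\sqrt{b\mu_J}}.
\]
The inputs are independent, so $\mathrm I_{t,b}$ is the mutual information between $X_{(t-b,t-b/2]}$ and the pair $(S_t,X_{(0,t-b]})$. Let $\E'$ denote expectation under the product of their two laws. The Donsker--Varadhan inequality (see \S4.9 of \citet{BLM13}) states that
\[
\mathrm I_{t,b}\ge\E f-\ln\E'e^f.
\]
Under $\E'$, we may fix the indicators and apply (\ref{eq:mgf}) with coefficients at most $1/(16\sqrt{b\mu_J})\le1$. This gives $\ln\E'e^f\le D_b/512$.

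To bound $\E f$, put $Z\coloneqq N_J-b\mu_J$. Its variance $w$ is at least $b\mu_J/2\ge1/2$, and $\E Z^4\le3w^2+w\le5w^2$. By H\"older's inequality,
\[
\E|Z|\ge w^{3/2}(\E Z^4)^{-1/2}\ge\sqrt{b\mu_J/10}.
\]
By symmetry $\E[A_J\mid N_J]=N_J/2$, so $\E[\ind{Z>0}(A_J-\E A_J)]=\E|Z|/4$. By the Cauchy--Schwarz inequality, replacing $N_J$ with $\hat N_J$ in the indicator changes this by at most $\sqrt{\eta_{J,t}b\mu_J/2}$. Hence
\[
\E f\ge\frac1{16}\sum_J\Bigl(\frac1{4\sqrt{10}}-\sqrt{\eta_{J,t}/2}\Bigr).
\]
The average of $\sqrt{\eta_{J,t}/2}$ over $t$ is at most $\sqrt{4\delta}=1/64$, and $\frac1{4\sqrt{10}}-\frac1{64}>\frac1{16}$. So the average of $\E f$ is at least $D_b/256$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fixing the random string leaves a deterministic $\epsilon$-sketch, so it suffices to treat these. Let $\mathcal M\coloneqq\E\max_{t\le n}|S_t|$, which we may assume is finite. The states $S_0,\ldots,S_n$ produce lists of different lengths, so they are distinct strings. Hence
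\begin{equation}\label{eq:clock}
\mathcal M\ge\log(n+2)-1\ge\tfrac12\log(n+1).
\end{equation}
Since $\sum_s2^{-2|s|-1}=1$ over binary strings $s$, we have $H(S_t)\le2\mathcal M+1\lesssim\mathcal M$.

As $b$ runs over the scales, the index sets $(t-b,t-b/2]$ are disjoint and consecutive. The chain rule gives $(\ln2)H(S_t)\ge\sum_b\mathrm I_{t,b}$. Average over $t$, and apply Lemmas \ref{lem:info} and \ref{lem:visible} and then (\ref{eq:clock}). This yields $\Phi_n\lesssim\mathcal M$.

For $\Gamma_n$, consider the bins that meet one of the intervals $[\hat X_r/(1+\epsilon),\hat X_r/(1-\epsilon)]$ at time $n$. This set is determined by $S_n$, contains $O_n$, and has at most $3|O_n|$ members. So $H(O_n)\le H(S_n)+3\kappa_n(p)$. For a finite set $O$, a union bound over the inputs that could occupy its bins with $np_k<1$ gives $\Pr(O_n=O)\le\prod_{k\in O}\min(1,np_k)$. Thus
\[
H(O_n)\ge\sum_k\Pr(k\in O_n)\log^+\frac1{np_k}\ge(1-e^{-1})\Gamma_n.
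\]
Since $\kappa_n(p)\lesssim\Phi_n\lesssim\mathcal M$, we conclude that $\Gamma_n\lesssim\mathcal M$.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:unimodal}]
Theorem \ref{thm:lower} and Fact \ref{fact:Lambda} give the lower bound. The integrals of a unimodal density over consecutive intervals of equal length form a unimodal sequence. So the bin masses $p$ are unimodal, as are the cell masses $q$ used for Theorem \ref{thm:universal}. Since $\kappa_n(q)\le2\kappa_n(p)$, Fact \ref{fact:Lambda} gives $\Lambda_n(q)\lesssim\kappa_n(p)+\log(n+1)$. By Theorem \ref{thm:size}, it remains to bound the cost of $O_t$.

For $k\ne k_0$, let $\gamma_k$ be the distance from $k$ to the next point of $O_n\cup\{k_0\}$ in the direction of $k_0$. For all $t\le n$,
\[
G(O_t)\le2G(O_n\cup\{k_0\})\lesssim\log(2+|k_0|)+\sum_{k\in O_n\setminus\{k_0\}}\log(2\gamma_k).
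\]
Let $p_k>0$. The event $\gamma_k>j$ requires $j$ specified bins, each of mass at least $p_k$, to be missed by $X_2,\ldots,X_n$. Hence
\[
\E[\gamma_k\mid X_1]\le1+\int_0^{1/p_k}(1-xp_k)^{n-1}dx=1+\frac1{np_k}.
\]
Bound $\ind{k\in O_n}$ either by one or by the count in bin $k$. Symmetry and Jensen's inequality then give
\[
\E[\ind{k\in O_n}\log\gamma_k]\le\min(1,np_k)\log\Bigl(1+\frac1{np_k}\Bigr),
\]
and these terms total at most $\kappa_n(p)+\Gamma_n$. This proves the bound for the sketch. A sketch that knows $F$ can number the bins from $k_0$, which removes the term $\log(2+|k_0|)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
Here constants depend on $F$. We have $\ln\rho=\Theta(\epsilon)$. If bin $k'$ contains $e^{z_0}$, then $p_k=\mathcal O(\epsilon\rho^{-a|k-k'|})$ for all $k$, with a matching lower bound for the $k$ strictly on one side of $k'$. Since $\min(1,y)+y\log^+(1/y)\le3\min(1,\sqrt y)$, summing a geometric series gives
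\[
\kappa_n(p)+\Gamma_n=\mathcal O(\epsilon^{-1}\log(\epsilon n)).
\]
The terms $\log(n+1)$ and $\log(2+|k_0|)$ obey the same bound. Conversely, $\Omega(\epsilon^{-1}\log(\epsilon n))$ bins have $np_k\ge\sqrt{\epsilon n}$. Proposition \ref{prop:unimodal} now gives the claims about $\OPT_n$ and the sketch.

The bin counts $\mathbf B$ are distributed as independent $\mathrm{Poisson}(np_k)$ variables conditioned on summing to $n$, an event of probability at least $1/(e\sqrt n)$. No value of a $\mathrm{Poisson}(y)$ variable has probability above $\min(1,y^{-1/2})$. So, for every $F$,
\begin{equation}\label{eq:histentropy}
H(\mathbf B)\ge\frac12\sum_k\log^+(np_k)-\log(e\sqrt n).
\end{equation}
The bins with $np_k\ge\sqrt{\epsilon n}$ make this $\Omega(\epsilon^{-1}\log^2(\epsilon n))$.
\end{proof}

\end{document}
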